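# Horseshoe priors for prediction in sparse ultra-high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horseshoe prior, with a half-Cauchy global scale and Jeffreys' prior on the error variance, is widely used for prediction when covariates outnumber observations. We determine its limiting predictive distribution for Gaussian designs with $p/n\to\infty$ and $s/n\to\delta\in(0,\frac12)$, where $s$ is the number of non-zero coefficients, under a signal condition of the form needed for support recovery. In this ultra-high-dimensional regime the posterior is inconsistent: it interpolates the data and sends the error variance to zero. Its predictive distribution nevertheless satisfies a Bernstein–von Mises theorem. The limit is centered at the prediction of an oracle who knows the support, and has variance $\sigma^2/(1-2\delta)$. The horseshoe therefore attains the oracle's prediction error, and its intervals are conservative, with an explicit limiting coverage. We also prove a finite-sample formula, $\sigma^2n/(n-2s)$ up to a small error, for the expected predictive variance. Both results extend to other polynomial-tailed priors.

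## 1 Introduction

Suppose that a response vector $y\in\mathbb R^n$ and an $n\times p$ design matrix $X$ are linked by
$$y=X\beta+\sigma z,\qquad z\sim\mathsf N_n(0,I),\tag{1}$$
with $\beta$ and $\sigma$ unknown. Only $s$ of the $p\ge n$ coefficients are non-zero. The task is to give a point prediction and a prediction interval for the response $\tilde y$ at a new covariate vector $\tilde x$.

Martin and Tang (2020) studied this task with an empirical spike-and-slab prior. For known $\sigma$, they showed that the predictive distribution merges with that of an oracle who knows the support. Their argument needs selection consistency, and they assume $s\log(p/s)=o(n)$, which excludes the ultra-high-dimensional regime of Verzelen (2012). Their numerical benchmark was the horseshoe of Carvalho et al. (2010), whose intervals covered well but grew much longer than the oracle's as $s$ increased. They noted that no theory of uncertainty quantification existed for horseshoe regression, and called for one.

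Most horseshoe theory concerns the normal means model. See van der Pas et al. (2014, 2017) for contraction and credible sets, and Zhai and Ročková (2026) for predictive risk. The influence of the prior's tail and of its hyperprior is studied by Song (2020), Han (2026), and the preprint arXiv:2612.38493. In regression, Bhadra et al. (2019) analyze prediction risk after orthogonalizing the design. The closest result to ours is the Bernstein–von Mises theorem of Song and Liang (2023), which requires $s\log p=o(n)$ and a global scale fixed at a very small value. Exact asymptotics for inconsistent regression posteriors are known when the prior is correct (Reeves and Pfister, 2019) or the posterior is log-concave (Barbier et al., 2021). Neither is the case here.

This paper treats the horseshoe as it is commonly used, with the global scale and $\sigma$ both learned from the data. Write $\sigma_\star$ for the true noise level. When $p/n\to\infty$, $s/n\to\delta\in(0,\frac12)$, and the signals are strong enough, we prove that the predictive distribution approaches
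$$\mathsf N\Bigl(\text{oracle prediction},\ \frac{\sigma_\star^2}{1-2\delta}\Bigr)$$
in total variation. This happens without posterior consistency. The posterior for $\sigma$ collapses to zero, and the inactive covariates absorb all the noise. Different posterior draws use nearly orthogonal combinations of these covariates, so their contributions cancel in the predictive mean and add up to Gaussian noise in the predictive distribution.

Underestimation of $\sigma$ under variance-scaled priors was observed by Moran et al. (2019), and harmless interpolation is familiar from minimum-norm least squares (Bartlett et al., 2020). To our knowledge, the limit above is the first for a hierarchical sparsity prior in this regime.

Sections 2 and 3 describe the prior and the predictive distribution. Section 4 proves a finite-sample formula for the predictive variance and then the main result, Theorem 2. Section 5 compares the theory with published simulations, and Section 6 gives concluding remarks. Supporting propositions are proved in Appendix A.

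## 2 Horseshoe prior for regression

### 2.1 The prior and its tail index

For a density $\pi$ on $\mathbb R$, write $\pi_t(u)=t^{-1}\pi(u/t)$. The prior is
$$\beta_j\mid\sigma,\tau\overset{\rm iid}{\sim}\pi_{\sigma\tau},\qquad \tau\sim\text{standard half-Cauchy},\qquad\sigma\sim d\sigma/\sigma.\tag{2}$$
We assume that $\pi$ is even, and positive and continuously differentiable away from zero. We also assume that $\omega(u)=-u\pi'(u)/\pi(u)$ satisfies, for a tail index $\nu\in(0,2)$,
$$0\le\omega\le1+\nu,\qquad\omega(0+)=0,\qquad1+\nu-\omega(u)\le C/|u|.\tag{3}$$
Then $\pi$ is non-increasing on $(0,\infty)$. Integrating (3) shows that, for some $c_\pi>0$,
$$c_\pi e^{-C/|u|}\le|u|^{1+\nu}\pi(u)\le c_\pi,\qquad\pi(u)\le C|u|^{-1/4}.\tag{4}$$

The horseshoe density is $\pi(u)\propto\int_0^\infty e^{-x}(x+u^2/2)^{-1}dx$. Its $\omega(u)$ is the mean of $u^2/(x+u^2/2)$ when $x$ has density proportional to this integrand. Thus $0\le2-\omega(u)\le\min(2,4/u^2)$, and $\omega(0+)=0$ because the integral diverges at $u=0$. So (3) holds with $\nu=1$. It also holds for Student's $t_\nu$ and for the generalized double Pareto density with tail index $\nu$.

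### 2.2 Scaling around the true coefficients

Let $\beta^\star$ be the true coefficient vector, with support $S$ of size $s\ge1$, and put
$$m=(1+\nu)s.$$
The following heuristic explains the role of $m$. For $\beta$ to lie within a small distance $r$ of $\beta^\star$, the zero coefficients force $t=\sigma\tau$ to be of order at most $r$. Each non-zero coefficient is then matched with probability of order $rt^\nu$, so together they contribute a factor $r^m$.

Exponents of this kind govern Bayesian prediction in fixed-dimensional singular models (Watanabe, 2009). The results below show what $m$ controls when $p$ exceeds $n$ and $s$ may be proportional to $n$.

## 3 Horseshoe predictive distribution

Let $\Pi$ be the posterior under (1) and (2), and let $\langle\cdot\rangle$ denote posterior expectation. Subscripts 1 and 2 indicate independent draws. The predictive density is
$$f^n_{\tilde x}(\tilde y)=\bigl\langle\mathsf N(\tilde y\mid\tilde x^\top\beta,\sigma^2)\bigr\rangle.$$
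Its mean is $\tilde x^\top\hat\beta$, where $\hat\beta=\langle\beta\rangle$, and we denote its variance by $v(\tilde x)$. Its $\zeta/2$ and $1-\zeta/2$ quantiles are the endpoints of the prediction interval $I_\zeta(\tilde x)$.

The oracle estimator $\hat\beta^{\rm or}$ is least squares on $X_S$, padded with zeros. Under a Gaussian design, its mean square prediction error is $\sigma_\star^2(n-1)/(n-s-1)$.

## 4 Asymptotic properties

### 4.1 Setup

The rows of $X$ and $\tilde x$ are independent $\mathsf N_p(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. For a fixed $\eta\in(0,1)$, we assume throughout that
$$m\le(1-\eta)n,\qquad n\le p\le e^n.\tag{5}$$
Write $\gamma_j=|\beta^\star_j|$ and $\gamma=\min_{j\in S}\gamma_j$. No upper bound is placed on the signals.

The symbol $\mathsf E$ denotes expectation under the true model. Positive constants $c,C$ may change between occurrences. They depend only on $\pi$, $C_0$, $\eta$ and, where it is defined, $\delta$. Any further dependence is shown by a subscript. All bounds are for sufficiently large $n$.

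The posterior is scale equivariant, so the proofs take $\sigma_\star=1$. We use the coordinates $\theta=(b,\sigma,t)$, where
$$b=\beta-\beta^\star,\qquad t=\sigma\tau,$$
and write $\|b\|_\Sigma^2=b^\top\Sigma b$ and $R^2=\sigma^2+\|b\|_\Sigma^2$. The likelihood is $\phi_\sigma(z-Xb)$, with $\phi_\sigma$ the $\mathsf N_n(0,\sigma^2I)$ density. The prior is
$$P(d\theta)=\prod_j\pi_t(\beta_j)\,h(t/\sigma)\,db\,\frac{dt}t\,\frac{d\sigma}\sigma,$$
where $h(\tau)\propto\tau/(1+\tau^2)$ and $\int h(\tau)\,d\tau/\tau=1$.

It is useful to have a version of $P$ in which the active coordinates have no peak at zero. Let $\gamma_j'=(1-\eta/2)\gamma_j$, and define $P^\circ$ by replacing $\prod_j\pi_t(\beta_j)$ with
$$g(b,t)=\prod_{j\notin S}\pi_t(b_j)\prod_{j\in S}\pi_t(|\beta_j|\vee\gamma_j').$$
Then $P^\circ\le P$, with equality on $\{R\le c\gamma\}$. For $\varepsilon\in[0,1]$, let $P^\circ_\varepsilon$ be the restriction of $P^\circ$ to the cone $\{\sigma\ge\varepsilon\|b\|_\Sigma\}$.

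For almost every $(b,t)$, the derivative of $\lambda\mapsto\log\{\lambda^pg(\lambda b,\lambda t)\}$ at $\lambda=1$ is
$$\kappa=\sum_{j\in S}\kappa_j,\qquad
\kappa_j=\begin{cases}(\beta_j^\star/\beta_j)\,\omega(\beta_j/t),&|\beta_j|>\gamma_j',\\ \omega(\gamma_j'/t),&\text{otherwise.}\end{cases}$$
By (3), $|\kappa_j|\le(1+\nu)/(1-\eta/2)$ and $|\kappa_j-1-\nu|\le C(|b_j|+t)/\gamma_j$. Therefore
$$|\kappa|\le(1-\eta/2)n,\qquad|\kappa-m|\le C(\sqrt s\,\|b\|+st)/\gamma.\tag{6}$$

### 4.2 Predictive variance

The first theorem covers the ordinary and ultra-high-dimensional regimes together.

**Theorem 1.** *There are constants $M$ and $C$ such that, if $\gamma\ge M\sigma_\star(p/s)^{Ms/n}$, then*
$$\Bigl|\mathsf E\,v(\tilde x)-\frac{\sigma_\star^2\,n}{n-(1+\nu)s}\Bigr|\le C\sigma_\star^2\frac{\sqrt s}n.$$

*Proof.* We first use the prior $P^\circ_\varepsilon$ with $\varepsilon>0$, and let brackets refer to its posterior. On the cone, the likelihood decays faster than any power of $\sigma$ as $\sigma\to0$, locally uniformly in $X$ and $z\ne0$. It is $O(\sigma^{-n})$ as $\sigma\to\infty$. Since $\kappa$ is bounded, the differentiations under the integral below are justified.

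Put $\psi=z^\top(z-Xb)/\sigma^2$ and $\bar b=\langle b\rangle$. Let $F$ be $b$, $\sigma^2$ or $\|b\|^2_\Sigma$, and let $d$ be its degree of homogeneity. Substitute $\lambda\theta$ for $\theta$ in $\int F\phi_\sigma(z-Xb)\,dP^\circ_\varepsilon$. The integral is unchanged, while $F$ gains a factor $\lambda^d$ and the likelihood becomes $\lambda^{-n}\phi_\sigma(z/\lambda-Xb)$. Differentiating at $\lambda=1$ gives
$$\langle\psi F\rangle=\langle(n-\kappa-d)F\rangle.\tag{7}$$
With $F=\sigma^2$, this yields
$$n-\mathsf E\,z^\top X\bar b=\mathsf E\langle(n-\kappa-2)\sigma^2\rangle.$$

Given $z$, the vector $u=X^\top z/\|z\|$ is $\mathsf N_p(0,\Sigma)$ and is independent of the component of $X$ orthogonal to $z$. The gradient of the log-likelihood in $u$ is $\psi b/\|z\|$. Gaussian integration by parts in $u$ gives
$$\mathsf E\,z^\top X\bar b=\mathsf E\bigl\{\langle\psi\|b\|_\Sigma^2\rangle-\bar b^\top\Sigma\langle\psi b\rangle\bigr\}.$$
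The required integrability follows from (7), which also holds for $F=b_ib_j$, and from the bound $\mathsf E\langle R^4\rangle\le C$ in Proposition 3. Apply (7) to the right side and add the last two displays:
$$n=\mathsf E\langle(n-\kappa-2)R^2\rangle-\mathsf E\,\bar b^\top\Sigma\langle(n-\kappa-1)b\rangle.\tag{8}$$

The average of $v(\tilde x)$ over $\tilde x$ is $\bar v=\langle R^2\rangle-\|\bar b\|_\Sigma^2$. Proposition 1 and (6) give $\mathsf E\langle(\kappa-m)^2\rangle\le Cs$. By (8) and Cauchy–Schwarz,
$$|(n-m)\mathsf E\bar v-n|\le C\sqrt s.$$
The constants do not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ and using uniform integrability gives the same bound for the posterior $\Pi^\circ$ based on $P^\circ$.

Choose $M$ so that $P=P^\circ$ on $\{R\le\Lambda^2\}$, with $\Lambda$ as in Proposition 3. On this set $\Pi\le\Pi^\circ$, because $\Pi$ has the larger normalizing constant. Proposition 3 then shows that $\mathsf E\,d_{\rm TV}(\Pi,\Pi^\circ)\le e^{-cn}$, and that $\mathsf E\langle R^4\rangle\le C$ under both posteriors. Since $\bar v=\langle\sigma_1^2+\frac12\|b_1-b_2\|_\Sigma^2\rangle$, Cauchy–Schwarz shows that the two values of $\mathsf E\bar v$ differ by at most $Ce^{-cn}$. ∎

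For the horseshoe, the predictive variance is thus essentially that of an oracle who must fit $2s$ coefficients, whatever $p$ and $\Sigma$ are. If $s\log(p/s)=O(n)$, the signals need only exceed a constant multiple of $\sigma_\star$.

### 4.3 Uncertainty quantification

A variance formula does not determine the center or shape of the predictive distribution, so it does not determine coverage. The main theorem supplies both.

**Theorem 2.** *Let $0<\delta<1/(1+\nu)$ and $v_\delta=\{1-(1+\nu)\delta\}^{-1}$. There is a constant $M$ with the following property. Suppose that*
$$s/n\to\delta,\qquad p/n\to\infty,\qquad\log p=o(n),\qquad\gamma\ge\frac{\sigma_\star}{\sqrt n}\Bigl(\frac pn\Bigr)^M.\tag{9}$$
*Then:*

*(a) $\mathsf E\,d_{\rm TV}\bigl(f^n_{\tilde x},\ \mathsf N(\tilde x^\top\hat\beta^{\rm or},\sigma_\star^2v_\delta)\bigr)\to0$;*

*(b) $\|\hat\beta-\hat\beta^{\rm or}\|_\Sigma/\sigma_\star\to0$ in probability;*

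*(c) $\mathsf E\,\Pi\bigl(\sigma^2+n^{-1}\|y-X\beta\|^2>\xi\sigma_\star^2\bigr)\to0$ for every $\xi>0$.*

*Proof.* We compare $\Pi$ with an explicit measure obtained by averaging the likelihood over the inactive covariates.

*Step 1: the averaged posterior.* Write
$$X_{S^c}=X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+Y.$$
The matrix $Y$ is independent of $(X_S,z)$ and has independent $\mathsf N(0,\Omega)$ rows. The Schur complement $\Omega$ has eigenvalues in $[1/C_0,C_0]$. Define
$$\beta_{S^c}=tU,\qquad a=b_S+\Sigma_{SS}^{-1}\Sigma_{SS^c}\beta_{S^c},\qquad e=z-X_Sa,$$
$$V^2=\sigma^2+\|\beta_{S^c}\|_\Omega^2,\qquad W^2=V^2/t^2=\tau^{-2}+\|U\|_\Omega^2.$$
Then $z-Xb=e-Y\beta_{S^c}$ and $R^2=V^2+a^\top\Sigma_{SS}a$.

Let $\hat a=(X_S^\top X_S)^{-1}X_S^\top z$ and $\mathrm{RSS}=\|z-X_S\hat a\|^2$. By standard Wishart theory, the eigenvalues of $X_S^\top X_S/n$ lie in $[c,C]$ with probability tending to one, and, in probability,
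$$\frac{\mathrm{RSS}}n\to1-\delta,\qquad\operatorname{tr}\{\Sigma_{SS}(X_S^\top X_S)^{-1}\}\to\frac\delta{1-\delta},\qquad\hat a^\top\Sigma_{SS}\hat a\to\frac\delta{1-\delta}.\tag{10}$$
Calculations involving $\mathsf E_Y$ are conditional on a sequence $(X_S,z)$ with these properties.

Replace each active factor of $P$ by its tail approximation $c_\pi t^\nu\gamma_j^{-1-\nu}$, and call the result $P^\infty$. Thus $dP=\rho\,dP^\infty$, where
$$\rho=\prod_{j\in S}\rho_j,\qquad\rho_j=\frac{\pi_t(\beta_j)\gamma_j^{1+\nu}}{c_\pi t^\nu}.$$
Let $A$ be the probability measure proportional to $\phi_V(e)P^\infty(d\theta)$. Let $Q$ be the prior law of $(U,\tau)$, and put $k=\nu s$. Changing variables from $(b_S,t)$ to $(a,V)$ shows that under $A$ the pairs $(U,\tau)$ and $(a,V)$ are independent, with
$$A(dU,d\tau)\propto W^{-k}Q(dU,d\tau),\qquad V^2\sim\frac{\mathrm{RSS}}{\chi^2_{n-m}},\qquad a\mid V\sim\mathsf N_s\bigl(\hat a,V^2(X_S^\top X_S)^{-1}\bigr).\tag{11}$$
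The first measure is finite by Proposition 4(b). The actual posterior is
$$d\Pi=Z^{-1}\rho L\,dA,\qquad L=\frac{\phi_\sigma(e-Y\beta_{S^c})}{\phi_V(e)},\qquad\mathsf E_YL=1.\tag{12}$$

For two parameter values, put $q=U_1^\top\Omega U_2/(W_1W_2)$. Then $\mathsf E_YL_1L_2$ is a ratio of Gaussian densities at $(e_1/V_1,e_2/V_2)$, with coordinatewise correlation $q$ in the numerator and zero in the denominator. Proposition 5 provides sets $H_\varepsilon$ of exponentially high $A$-probability on which $\|e\|^2/V^2\le Cn$. On $H_\varepsilon^2$, therefore,
$$\mathsf E_YL_1L_2\le(1-q^2)^{-n/2}\exp\Bigl\{\frac{|q|}2\sum_{i=1}^2\frac{\|e_i\|^2}{V_i^2}\Bigr\}\le(1-q^2)^{-n/2}e^{C|q|n}.\tag{13}$$

*Step 2: the normalizing constant.* We claim that
$$\mathsf P(Z\ge e^{-\xi n})\to1\quad\text{for every }\xi>0.\tag{14}$$
We combine a second moment bound with concentration, a device due to Frieze (1990).

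Let $w=\sigma/\|\beta_{S^c}\|_\Omega$. For small $\alpha$ and $\varepsilon$, set
$$F=H_\varepsilon\cap\{\alpha\le w\le2\alpha\},\qquad Z_F=\int_FL\,dA.$$
By Proposition 5(b), $\mathsf E_YZ_F=A(F)\ge e^{-C\alpha^2n}$. By (13) and Proposition 5(c), $\mathsf E_YZ_F^2\le2e^{C\varepsilon n}A(F)^2$. The Paley–Zygmund inequality gives
$$\mathsf P_Y\{Z_F\ge A(F)/2\}\ge e^{-C\varepsilon n}/8.\tag{15}$$

On $F$ we have $c\alpha\le\sigma\le C$ and $c\le V\le C$. In $L$, replace $\|e-Y\beta_{S^c}\|$ by its minimum with $K_\alpha\sqrt n$, and call the resulting integral $\bar Z_F$. For large enough $K_\alpha$,
$$Z_F\le\bar Z_F\le Z_F+e^{-n}.$$
Moreover, $\log\bar Z_F$ is a $C_\alpha\sqrt n$-Lipschitz function of the standard Gaussian matrix $Y\Omega^{-1/2}$. By Gaussian concentration, it deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2C_\alpha^2n)\}$.

Together with (15), this shows that the mean is at least $-(C\alpha^2+C_\alpha\sqrt\varepsilon)n$, and that the fluctuations are $o(n)$. Proposition 6 gives $Z\ge e^{-o(n)}Z_F$. Choosing first $\alpha$ and then $\varepsilon$ small proves (14).

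*Step 3: one posterior draw.* Suppose that $E$ does not depend on $Y$ and that $A(E)$ is exponentially small. Proposition 6 and Cauchy–Schwarz give
$$\mathsf E_Y\int_{E\cap\{R\le\Lambda^2\}}\rho L\,dA\le e^{o(n)}A(E)^{1/2}.$$
By Markov's inequality and (14), $\Pi(E\cap\{R\le\Lambda^2\})$ is exponentially small with probability tending to one. Since $\Lambda=e^{o(n)}$, Proposition 3 now gives
$$\langle(1+R^2)1_E\rangle\to0\quad\text{in probability.}\tag{16}$$

Apply (16) to $H_\varepsilon^c$ and to $\{w>\alpha\}$. It follows that $\sigma\to0$ in posterior probability. Given $(\beta,t)$, the variable $x=\|y-X\beta\|^2/\sigma^2$ has posterior density proportional to
$$x^{n/2-1}e^{-x/2}\,h\bigl(t\sqrt x/\|y-X\beta\|\bigr).$$
Because $h(\tau)/\tau$ decreases, this law is stochastically smaller than $\chi^2_{n+1}$. This proves (c).

*Step 4: two posterior draws.* Let $\Delta=\beta-\hat\beta^{\rm or}$. Then
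$$\sigma^2+\|\Delta\|_\Sigma^2=V^2+(a-\hat a)^\top\Sigma_{SS}(a-\hat a),$$
$$\Delta_1^\top\Sigma\Delta_2=qV_1V_2+(a_1-\hat a)^\top\Sigma_{SS}(a_2-\hat a).$$
For small $\xi>0$, let $E_\xi$ be the set of pairs for which
$$\max_{i=1,2}\bigl|\sigma_i^2+\|\Delta_i\|_\Sigma^2-v_\delta\bigr|>\xi\quad\text{or}\quad|\Delta_1^\top\Sigma\Delta_2|>\xi.$$

Under $A^2=A\otimes A$, each of the following quantities is within any fixed distance of its limit except with exponentially small probability.

- By (10) and (11), $V_i^2$ has limit $(1-\delta)v_\delta$.
- The two forms in $(a_i-\hat a)/V_i$ have limits $\delta/(1-\delta)$ and $0$. This is Bernstein's inequality for Gaussian quadratic forms of rank $O(n)$ and operator norm $O(1/n)$.
- By Proposition 5(a,c), $q$ has limit $0$.

Hence $A^2(E_\xi)\le e^{-c_\xi n}$. Split the next integral at $|q|=C_1\varepsilon$, with $C_1$ as in Proposition 5. By (13), Cauchy–Schwarz, and Propositions 5(c) and 6,
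$$\mathsf E_Y\int_{E_\xi\cap H_\varepsilon^2}\frac{\rho_1\rho_2L_1L_2}{\sqrt{1-q^2}}\,dA^2\le e^{C\varepsilon n+o(n)-c_\xi n/2}+e^{-n}.$$
Fix $\varepsilon$ so small that the right side is exponentially small. Then (14) gives
$$\bigl\langle1_{E_\xi\cap H_\varepsilon^2}(1-q^2)^{-1/2}\bigr\rangle\to0\quad\text{in probability.}\tag{17}$$

Now $\|\hat\beta-\hat\beta^{\rm or}\|_\Sigma^2=\langle\Delta_1^\top\Sigma\Delta_2\rangle$ and $\|\Delta\|_\Sigma\le R+C$. By (16) and (17), this average is at most $\xi+o_{\mathsf P}(1)$. This proves (b).

*Step 5: total variation.* Independent draws of $\Delta$ are nearly orthogonal and have nearly equal length, so a random projection should be Gaussian, as in Diaconis and Freedman (1984). To obtain convergence of densities, put
$$f_\varepsilon(u)=\langle1_{H_\varepsilon}\mathsf N(u\mid\tilde x^\top\Delta,\sigma^2)\rangle,\qquad f_\infty(u)=\mathsf N(u\mid0,v_\delta).$$
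By Gaussian convolution, $\mathsf E_{\tilde x}\int(f_\varepsilon-f_\infty)^2$ is a fixed multiple of
$$\Bigl\langle\frac{1_{H_\varepsilon^2}}{\sqrt{\sigma_1^2+\sigma_2^2+\|\Delta_1-\Delta_2\|_\Sigma^2}}\Bigr\rangle-2\Bigl\langle\frac{1_{H_\varepsilon}}{\sqrt{\sigma^2+\|\Delta\|_\Sigma^2+v_\delta}}\Bigr\rangle+\frac1{\sqrt{2v_\delta}}.$$
Outside $E_\xi$, the first two radicands equal $2v_\delta+O(\xi)$. On $H_\varepsilon^2$, the first is at least
$$V_1^2+V_2^2-2qV_1V_2\ge c(1-q^2).$$
By (16) and (17), the expression is therefore at most $C\xi+o_{\mathsf P}(1)$.

The predictive density, recentered at $\tilde x^\top\hat\beta^{\rm or}$, dominates $f_\varepsilon$. For every $K>0$, its total variation distance from $f_\infty$ is thus at most
$$\int(f_\infty-f_\varepsilon)_+\le\sqrt{2K}\,\|f_\infty-f_\varepsilon\|_{L^2}+\int_{|u|>K}f_\infty.$$
Let $n\to\infty$, then $\xi\to0$, then $K\to\infty$. The distance tends to zero in probability, and it is bounded, which proves (a). ∎

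Theorem 2 determines the frequentist performance of the predictions. Let $\Phi$ be the standard normal distribution function and $z_{\zeta/2}=\Phi^{-1}(1-\zeta/2)$.

**Corollary 1.** *Under the conditions of Theorem 2, the following limits hold in probability:*
$$\frac{\mathsf E\{(\tilde y-\tilde x^\top\hat\beta)^2\mid X,y\}}{\sigma_\star^2}\to\frac1{1-\delta},\qquad\frac{|I_\zeta(\tilde x)|}{\sigma_\star}\to\frac{2z_{\zeta/2}}{\sqrt{1-(1+\nu)\delta}},$$
$$\mathsf P\{\tilde y\in I_\zeta(\tilde x)\mid X,y\}\to2\Phi\Bigl(z_{\zeta/2}\sqrt{\frac{1-\delta}{1-(1+\nu)\delta}}\Bigr)-1>1-\zeta.$$

*Proof.* Given $(X,y)$, the oracle's prediction error is $\mathsf N(0,1+\hat a^\top\Sigma_{SS}\hat a)$. By (10), its variance tends to $1/(1-\delta)$. Theorem 2(b) gives the first limit. By Theorem 2(a), the endpoints of the interval are $\tilde x^\top\hat\beta^{\rm or}\pm z_{\zeta/2}\sqrt{v_\delta}+o_{\mathsf P}(1)$, which gives the other two. ∎

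For the horseshoe, a nominal 95% interval has limiting coverage 96.2% at $\delta=0.1$ and 98.4% at $\delta=0.25$. Its length exceeds the oracle's by the factor $\sqrt{(1-\delta)/(1-2\delta)}$. A heavier-tailed prior reduces this factor, which tends to one as $\nu\downarrow0$.

The signal condition in (9) has the form required to locate the support at all. If $\Sigma=I$ and all non-zero coefficients equal $\gamma$, the data carry at most $\frac n2\log(1+s\gamma^2/\sigma_\star^2)$ nats about a uniformly chosen support. By Fano's inequality, recovery then requires $\sqrt n\,\gamma/\sigma_\star\ge(p/n)^{\delta-o(1)}$; compare Verzelen (2012). We have not optimized the exponent $M$.

## 5 Numerical results

We compare the theory with the simulations of Martin and Tang (2020, Tables 1, 3, 4 and 6), which use $n=100$, $\sigma_\star=1$, and Gaussian designs. We ran no new simulations. Each reported entry below is the median over their nine combinations of signal size and correlation. Where their signal density gives a non-integer $s$, we round down.

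The formula column is $2\times1.96\times\sqrt{n/(n-2s)}$. It converts the variance in Theorem 1 to a length using a normal approximation, which we have proved only under (9).

| $p$ | $s$ | Oracle length | Horseshoe length | Formula | Horseshoe prediction error |
|---|---|---|---|---|---|
| 125 | 5 | 4.07 | 4.16 | 4.13 | 1.07 |
| 250 | 5 | 4.07 | 4.14 | 4.13 | 1.12 |
| 500 | 5 | 4.07 | 4.09 | 4.13 | 1.08 |
| 125 | 6 | 4.09 | 4.20 | 4.18 | 1.11 |
| 125 | 12 | 4.22 | 4.50 | 4.50 | 1.35 |
| 250 | 12 | 4.22 | 4.49 | 4.50 | 1.29 |
| 125 | 25 | 4.58 | 5.59 | 5.54 | 2.08 |
| 250 | 25 | 4.58 | 5.59 | 5.54 | 2.17 |
| 500 | 25 | 4.56 | 5.54 | 5.54 | 2.29 |

The formula has no fitted constants and matches every median length to about 1%. It also explains why the lengths hardly depend on $p$.

These experiments have $p/n\le5$, and they do not show the limit in Theorem 2. At $s=25$, the mean square prediction errors are near $n/(n-2s)=2$, well above the oracle value of $1.34$. This suggests that the condition $p/n\to\infty$ matters, and that adding many irrelevant covariates can improve the horseshoe's point predictions when the signals are strong.

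## 6 Discussion

In the regime (9), the horseshoe posterior gets the noise level wrong and gives substantial weight to the inactive covariates. It still predicts as accurately as the oracle, and its prediction intervals are valid. The cost is extra interval length, which is set by the tail index of the prior. Selection consistency and posterior consistency are therefore both unnecessary for a predictive Bernstein–von Mises theorem.

Several questions remain open. When $p/n$ stays bounded, Theorem 1 gives the predictive variance, but we have not determined the shape of the predictive distribution or its coverage. Both theorems assume a Gaussian design and a lower bound on the non-zero coefficients, and coverage is averaged over the new covariate vector. Finally, the results concern the exact posterior and do not bound the time needed to sample from it.

## A Technical details

### A.1 Localization

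**Proposition 1.** *Under $P$, under $P^\circ_\varepsilon$, and under the corresponding posteriors,*
$$\Pr\bigl(t>Cu\|b\|/\sqrt p\mid b,\sigma\bigr)\le u^{-10},\qquad u\ge1.$$

*Proof.* Neither the likelihood nor the cone involves $t$. The log conditional density of $\log t$ has derivative at most
$$1-p+m+\sum_{j\notin S}\omega(b_j/t).$$
By (3), $\omega(u)\le\eta/4+Cu^2$. For $t\ge C\|b\|/\sqrt p$, the derivative is therefore at most $1-\eta p/2\le-10$, which gives the tail bound. ∎

Define
$$B=\{\|b\|_\Sigma\le1,\ 1\le\sigma\le2\},\qquad T^2=\sigma^2+\|\beta\|_\Sigma^2,\qquad G=\prod_{j\in S}(\sqrt s\,\gamma_j)^{-1-\nu}.$$
The weight $1\wedge T^2$ below compensates for the infinite prior mass near $(\beta,\sigma)=0$.

**Proposition 2.** *If $\sqrt s\,\gamma\ge1$ and $r\ge1$, then:*

*(a) $P(B)\ge P^\circ(B)\ge(cs/p)^{Cs}G$;*

*(b) $\int_{R\le r}(1\wedge T^2)\,dP\le pC^sGr^{m+2}$;*

*(c) $P^\circ(R\le r)\le C^nr^{(1-\eta/2)n}P^\circ(B)$.*

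*Proof.* (a) Restrict to $t\in[t_1,2t_1]$, where $t_1=cs^{-1/2}(s/p)^{1/2+1/\nu}$. Together with $\sigma\in[1,2]$, this has prior mass at least $ct_1$. By (4), with conditional probability at least $e^{-s}$, every inactive coefficient satisfies $|\beta_j|\le Ct(p/s)^{1/\nu}$. In that case $\|\beta_{S^c}\|$ is at most a small constant. Each active coefficient satisfies $|b_j|\le c/\sqrt s$ with mass at least $c(\sqrt s\,t_1)^\nu(\sqrt s\,\gamma_j)^{-1-\nu}$. Multiplying these bounds proves (a).

(b) By Proposition 1, restricting to $t\le Cr/\sqrt p$ loses at most a factor of two. Put
$$F_j=e^{-sb_j^2/r^2},\qquad x_j=\{r/(\sqrt s\,\gamma_j)\}^{1+\nu}.$$
Then $1\{R\le r\}\le C^s\prod_{j\in S}F_j$. By (4), $\int(1\wedge u^2)\pi_t(u)\,du\le Ct^\nu$. Splitting at $|\beta_j|=\gamma_j/2$ and using (4) again gives, for $j\in S$,
$$\int F_j\,\pi_t\le\frac{Crt^\nu}{\sqrt s\,\gamma_j^{1+\nu}}+e^{-s\gamma_j^2/(4r^2)}\le Cx_j,\qquad\int(1\wedge\beta_j^2)F_j\,\pi_t\le C(\sqrt s\,t)^\nu x_j.$$
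Also $\int(1\wedge\sigma^2)h(t/\sigma)\,d\sigma/\sigma\le Ct$, and $1\wedge T^2\le C\{1\wedge\sigma^2+\sum_j1\wedge\beta_j^2\}$. The integral in (b) is therefore at most
$$C^sGr^m\int_0^{Cr/\sqrt p}\{t+p(\sqrt s\,t)^\nu\}\frac{dt}t\le pC^sGr^{m+2}.$$

(c) Integrate out $\sigma$, rescale $(b,t)$ by $r$, and use the first bound in (6). Since $\int_1^2h(t/\sigma)\,d\sigma/\sigma\ge c/(t+t^{-1})$,
$$P^\circ(R\le r)\le r^{(1-\eta/2)n}\int_{\|b\|_\Sigma\le1}g\,db\,\frac{dt}t\le Cr^{(1-\eta/2)n}\int_B(t+t^{-1})\,dP^\circ.$$
Proposition 1 gives $\int_Bt\,dP^\circ\le CP^\circ(B)$. Each active factor of $g$ is at most $Ct^\nu\gamma_j^{-1-\nu}$, and $h(t/\sigma)\le Ct$ on $B$. Hence
$$\int_{B\cap\{t\le t_2\}}t^{-1}dP^\circ\le C^ss^{m/2}Gt_2^{\nu s}.$$
By (a), this is at most $P^\circ(B)$ for a suitable $t_2=p^{-C}$. Thus $\int_B(t+t^{-1})\,dP^\circ\le p^CP^\circ(B)$, and $p\le e^n$ completes the proof. ∎

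The next result uses a prior mass ratio argument in the manner of Ghosal et al. (2000).

**Proposition 3.** *If $\sqrt s\,\gamma\ge1$, the posteriors are almost surely proper. For some $\Lambda=C(p/s)^{Cs/n}\ge2$, the posterior $\Pi$ satisfies*
$$\mathsf E\langle R^41\{R>\Lambda^2\}\rangle\le e^{-cn}.$$
*The posteriors based on $P^\circ_\varepsilon$ satisfy $\mathsf E\langle R^4\rangle\le C$, uniformly in $\varepsilon\in[0,1]$.*

*Proof.* For fixed $\theta$, Gaussian convolution gives $\mathsf E\phi_\sigma(z-Xb)\le(1+R^2)^{-n/2}$. Tilting the law of $(z,X)$ by this likelihood gives a centered Gaussian law with smaller covariance. Under that law, the entries of $z-Xb$ have variance at most $\sigma^2$, and those of $X\beta$ have variance at most $\|\beta\|_\Sigma^2$. Their sum is $y$, so
$$\mathsf E\{\phi_\sigma(z-Xb)(1\wedge\|y\|^2)\}\le2n(1+R^2)^{-n/2}(1\wedge T^2).\tag{18}$$
By Proposition 2(b), the right side is $P$-integrable. This proves propriety.

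Let $\tilde P$ be $P$ or $P^\circ_\varepsilon$, with posterior $\tilde\Pi$ and marginal likelihood $\tilde Z$. On $B$ we have $\mathsf E\phi_\sigma(z-Xb)^{-1/4}\le C^n$. Jensen's inequality gives $\mathsf E\tilde Z^{-1/4}\le C^n\tilde P(B)^{-1/4}$. Also $\mathsf E(1\vee\|y\|^{-2})\le C$.

Let $\tilde Z_E$ be the contribution to $\tilde Z$ from $E=\{r<R\le2r\}$. Since $\tilde\Pi(E)\le(\tilde Z_E/\tilde Z)^{1/6}$, Hölder's inequality and (18) give
$$\begin{aligned}\mathsf E\tilde\Pi(E)&\le\{\mathsf E\tilde Z_E(1\wedge\|y\|^2)\}^{1/6}\{\mathsf E\tilde Z^{-1/4}\}^{2/3}\{\mathsf E(1\vee\|y\|^{-2})\}^{1/6}\\
&\le\Bigl\{\frac{C^nr^{-n}}{\tilde P(B)}\int_E(1\wedge T^2)\,d\tilde P\Bigr\}^{1/6}.\end{aligned}$$
Insert Proposition 2 and sum over dyadic $r$. This gives $\mathsf E\Pi(R>r)\le(\Lambda/r)^{cn}$. For $P^\circ_\varepsilon$, part (c) gives the same bound with a constant in place of $\Lambda$. Integrating these tails proves both claims. ∎

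### A.2 The averaged posterior

Assume (9), and use the notation of the proof of Theorem 2. Put $N=p-s$ and $\ell=\sqrt n\,(N/n)^{1/\nu}$. Call a sequence *superexponentially small* if, for every $K$, it is eventually below $e^{-Kn}$.

**Proposition 4.**

*(a) $Q(W\le C\ell)\ge e^{-Cn}$.*

*(b) If $cn\le d\le Cn$, then for every $x\in\mathbb R^N$,*
$$\mathsf E_Q\Bigl(\frac\ell{\|U-x\|}\Bigr)^d\le e^{Cn},\qquad\mathsf E_Q\Bigl[\Bigl(\frac\ell{\operatorname{dist}(U,\mathbb Rx)}\Bigr)^d;\ \|U\|\le C\ell\Bigr]\le e^{Cn}.$$

*(c) Fix $K,\varepsilon>0$. Let $x,u$ have a common dimension of at least $N/2$, with $\|x\|,\|u\|\le K$ and $\|x\|_\infty\le K/\sqrt n$. If $x'$ is a uniformly random signed permutation of $x$, then $\Pr(|u^\top x'|>\varepsilon)$ is superexponentially small, uniformly in $x$ and $u$.*

*Proof.* (a) By (4), the event $\|U\|_\infty\le\ell/\sqrt n$ has probability at least $e^{-Cn}$. Given this event, $\|U\|^2$ has mean at most $CN(\ell/\sqrt n)^{2-\nu}=C\ell^2$. Now use Markov's inequality and $Q(\tau\ge1)=1/2$.

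(b) Since $\pi$ is even and unimodal, $\mathsf E_Qe^{-\lambda(U_j-x_j)^2}\le\mathsf E_Qe^{-\lambda U_j^2}$. By (4), the latter is at most $1-c\lambda^{\nu/2}$ for $\lambda\le1$ and at most $C\lambda^{-3/8}$ for all $\lambda$. Being decreasing, it is thus at most $(1+\lambda^{\nu/2})^{-c}$. Consequently,
$$\begin{aligned}\mathsf E_Q\|U-x\|^{-d}&\le\frac1{\Gamma(d/2)}\int_0^\infty\frac{\lambda^{d/2-1}\,d\lambda}{(1+\lambda^{\nu/2})^{cN}}\\
&=\frac{2\,\Gamma(d/\nu)\,\Gamma(cN-d/\nu)}{\nu\,\Gamma(d/2)\,\Gamma(cN)}\le C^nn^{-d/2}(n/N)^{d/\nu}.\end{aligned}$$
This is the first bound. For the second, we may take $\|x\|=1$. If $\|U\|\le C\ell$, then
$$\operatorname{dist}(U,\mathbb Rx)^{-d}\le2^d\int_{|\lambda|\le2C\ell}\|U-\lambda x\|^{-d-1}\,d\lambda,$$
and the first bound applies to the integrand.

(c) Fix $\alpha>0$ and let $I=\{j:|u_j|>\alpha/\sqrt n\}$, so that $|I|\le K^2n/\alpha^2$. By Hoeffding's inequality for the signs, the contribution from $I^c$ exceeds $\varepsilon/2$ in absolute value with probability at most $2\exp\{-\varepsilon^2n/(8\alpha^2K^2)\}$.

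For the contribution from $I$ to exceed $\varepsilon/2$, we need
$$\sum_{j\in I}n(x_j')^2/K^2>\varepsilon^2n/(4K^4).$$
The left side is a sum sampled without replacement from numbers in $[0,1]$, with mean $\mu\le2|I|n/N=o(n)$. Such a sum exceeds $r>\mu$ with probability at most $(e\mu/r)^r$, by Chernoff's bound and Hoeffding (1963, Theorem 4). This is superexponentially small, and $\alpha$ was arbitrary. ∎

A prior draw of $U$ is dominated by a few large coordinates. The next proposition shows that the factor $W^{-k}$ in (11) removes them, and that two draws are then nearly orthogonal.

**Proposition 5.** *For each small $\varepsilon>0$, there are sets $H_\varepsilon$, not depending on $Y$, with the following properties. The constants $c,C,C_1$ do not depend on $\varepsilon$.*

*(a) $A(H_\varepsilon^c)\le e^{-c_\varepsilon n}$. On $H_\varepsilon$, we have $c\le V\le R\le C$, $\|e\|\le C\sqrt n$, and $t\le C/\sqrt n$.*

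*(b) For fixed $\alpha\in(0,\frac12)$, $A(w>\alpha)\le e^{-c_\alpha n}$ and $A(H_\varepsilon\cap\{\alpha\le w\le2\alpha\})\ge e^{-C\alpha^2n}$.*

*(c) $\int_{H_\varepsilon^2\cap\{|q|>C_1\varepsilon\}}(1-q^2)^{-n-1}dA^2$ is superexponentially small.*

*Proof.* By (11) and Proposition 4(a), the law of $(U,\tau)$ under $A$ satisfies
$$dA/dQ\le e^{Cn}(\ell/W)^k.\tag{19}$$
With Proposition 4(b), this gives
$$\mathsf E_A(W/\ell)^k+\mathsf E_A(\ell/W)^k\le e^{Cn}.\tag{20}$$
As $k\ge cn$, we have $c\ell\le W\le C\ell$ except with probability $e^{-n}$.

The variable $1/\tau$ is also half-Cauchy under $Q$. Given $U$, the $A$-density of $w=1/(\tau\|U\|_\Omega)$ is therefore proportional to
$$(1+w^2\|U\|_\Omega^2)^{-1}(1+w^2)^{-k/2}.$$
The first factor decreases in $w$, so dropping it makes $w$ stochastically larger. This proves the first bound in (b). The first factor integrates to $C/\|U\|_\Omega$. When $c\ell\le\|U\|_\Omega\le C\ell$, it follows that
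$$A(\alpha\le w\le2\alpha\mid U)\ge c_\alpha\ell^{-1}e^{-2k\alpha^2}\ge e^{-C\alpha^2n},\tag{21}$$
where the last step uses $\log\ell=o(n)$.

For $K\ge1$, let $J=\{j:|U_j|>K\ell/\sqrt n\}$. Regard $U_J$ and $U_{J^c}$ as vectors padded with zeros. We claim that, for large enough $K=K(\varepsilon)$, the event
$$E=\{c\ell\le W\le C\ell,\ \|U_J\|>\varepsilon\ell\}$$
has exponentially small $A$-probability.

On $E$ we have $|J|\le Cn$. Under $Q$, condition on $J$, on $U_J$, and on the unordered magnitudes of the other coordinates. Proposition 4(c) and (19) show that the part of $E$ where
$$|U_{J^c}^\top\Omega U_J|>\varepsilon^2\ell^2/(4C_0)$$
has superexponentially small $A$-probability. On the remaining part $E'$,
$$W^2\ge\tau^{-2}+\|U_{J^c}\|_\Omega^2+\varepsilon^2\ell^2/(2C_0).$$

Form $U'$ by replacing the coordinates in $J$ with independent draws from $\pi$ conditioned on $[-1,1]$, and let $W'$ be the corresponding value of $W$. On $E'$, the inserted coordinates have norm $O(\sqrt n)=o(\ell)$, so $W'\le(1-c\varepsilon^2)W$. Under $Q$, the coordinates of $U'$ are independent, each with density at most $(1+CK^{-\nu}n/N)\pi$. Hence
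$$A(E')\le(1-c\varepsilon^2)^k\,\frac{\mathsf E_Q(W')^{-k}}{\mathsf E_QW^{-k}}\le\exp\{-c\varepsilon^2k+CK^{-\nu}n\}.$$
Taking $K$ large proves the claim.

Now define
$$H_\varepsilon=\{c\ell\le\|U\|_\Omega\le C\ell,\ \|U_J\|\le\varepsilon\ell,\ w\le1,\ c\le V\le C,\ \|a\|\le C\}.$$
The preceding bounds and (11) prove (a). The second bound in (b) follows from (21) and the independence in (11).

For (c), the conditions defining $H_\varepsilon$ give
$$|q|\le C\varepsilon+C\ell^{-2}|(U_1)_{J_1^c}^\top\Omega U_2|.$$
Under $Q$, the law of $(U_1)_{J_1^c}$ is invariant under signed permutations. By Proposition 4(c), the event that $|q|>C_1\varepsilon$ and both $U_i$ satisfy those conditions has superexponentially small $Q^2$-probability. On this event, $dA^2/dQ^2\le e^{Cn}$ and
$$1-q^2\ge c\,\operatorname{dist}(U_1,\mathbb RU_2)^2/\ell^2.$$
Cauchy–Schwarz and Proposition 4(b), with $d=4n+4$, complete the proof. ∎

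**Proposition 6.** *If $M$ in (9) is large enough, then $\rho\ge e^{-o(n)}$ uniformly on $H_\varepsilon$, and*
$$\int_{R\le\Lambda^2}\rho^2\,dA\le e^{o(n)}.$$
*The domain of integration contains $H_\varepsilon$ for large $n$.*

*Proof.* The last assertion holds because $\Lambda\to\infty$. By monotonicity of $\pi$ and (4), $\log\rho_j\ge-C(|b_j|+t)/\gamma_j$. On $H_\varepsilon$, the sum of these bounds is at least $-C\sqrt n/\gamma=-o(n)$.

On $\{R\le\Lambda^2\}$ we have $\|b\|\le(p/n)^C$. Let $I=\{j\in S:|b_j|>\gamma_j/2\}$ and $n_1=n^2/p$. For large $M$,
$$\sum_{j\in S}\frac{|b_j|}{\gamma_j}\le\frac{\sqrt s\|b\|}\gamma\le n_1,\qquad|I|\le\frac{4\|b\|^2}{\gamma^2}\le n_1,\qquad\sqrt n\sum_{j\in I}|b_j|\le\frac{2\sqrt n\|b\|^2}\gamma\le n_1.$$
For $j\in S\setminus I$, (4) gives $\rho_j\le e^{C|b_j|/\gamma_j}$. For $j\in I$, it gives
$$\rho_j\le C(\sqrt n\,\gamma_j)^{1+\nu}(\sqrt n\,t)^{-\nu-3/4}(\sqrt n\,|\beta_j|)^{-1/4},$$
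and $(\sqrt n\,\gamma_j)^{1+\nu}\le e^{C\sqrt n|b_j|}$. Therefore
$$\rho^2\le e^{Cn_1}\{1\vee(\sqrt n\,t)^{-1}\}^{6n_1}\sum_{I'\subseteq S,\ |I'|\le n_1}\ \prod_{j\in I'}(\sqrt n\,|\beta_j|)^{-1/2}.$$

Under $A$, given $(U,\tau,V)$, the vector $\beta_S$ is Gaussian with covariance at least $cV^2/n$ times the identity. Separating off an independent Gaussian vector with this covariance shows that each product has conditional mean at most $(CV^{-1/2})^{|I'|}$. There are $e^{o(n)}$ sets $I'$, and
$$(\sqrt n\,t)^{-1}=(N/n)^{1/\nu}\,\frac W{\ell V}.$$
Since $n_1\log(p/n)=o(n)$, the integral is at most
$$e^{o(n)}\,\mathsf E_A\{(1\vee W/\ell)(1\vee V^{-1})\}^{Cn_1}.$$
By (11) and (20), the quantity in braces has $k$th moment at most $e^{Cn}$. As $n_1=o(k)$, Jensen's inequality bounds the expectation by $e^{o(n)}$. ∎

## References

Barbier, J., Chen, W.-K., Panchenko, D., and Sáenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

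Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA*, 117.

Bhadra, A., Datta, J., Li, Y., Polson, N. G., and Willard, B. (2019). Prediction risk for the horseshoe regression. *J. Mach. Learn. Res.*, 20.

Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika*, 97.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.*, 81.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28.

Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

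Martin, R. and Tang, Y. (2020). Empirical priors for prediction in sparse high-dimensional linear regression. *J. Mach. Learn. Res.*, 21. arXiv:1903.00961.

Moran, G. E., Ročková, V., and George, E. I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.*, 14.

*Oracle risk and inference on the error variance under adaptive Bayesian shrinkage* (2026). arXiv:2612.38493.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 65.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.*, 14.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.*, 66. arXiv:1712.08964.

van der Pas, S., Kleijn, B., and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.*, 8.

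van der Pas, S., Szabó, B., and van der Vaart, A. W. (2017). Uncertainty quantification for the horseshoe. *Bayesian Anal.*, 12.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, 6.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
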